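\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Comparative Dynamics Of Tradable Spectrum\\ With One Large Provider}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A standard argument for licensing spectrum is that resale will correct a poor initial allocation. We test it in the model of competition in congestible resources, with one large provider who repeatedly trades divisible bandwidth with small, forward-looking price takers. Demand is smooth and decreasing, latency is smooth and convex, and a strict second-order condition holds at the monopoly price. If licenses are perpetual, then in every equilibrium, and from any positive initial share, the large provider acquires all licensed spectrum in finite time. If licenses instead expire and are resold, then with frequent trading there is a threshold expiry rate equal to one third of the interest rate, whatever the demand and latency. Above it, a small share vanishes with high probability in every equilibrium. Below it, no positive share vanishes in any pure Markov equilibrium. With linear demand and latency the threshold is global: above it every equilibrium converges to perfect competition, even from monopoly.
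\end{abstract}

\section{Introduction}\label{sec:intro}

A regulator with new spectrum can license it to an incumbent, license it to entrants, or open it for unlicensed access. Supporters of open access point to low entry barriers and innovation~\cite{Benkler,MLE}. The case for licenses goes back to Coase~\cite{Coase} and rests largely on resale: if rights are well defined and can be traded, the market should repair the regulator's mistakes. To weigh this argument one has to know where trade takes the allocation when the traders also compete for customers.

Subramanian, Honig and Berry~\cite{SHB} compared the regulator's options within one model of competition in congestible resources~\cite{AO,JWV}. They showed that perfect competition among licensees is efficient and that a little unlicensed spectrum can lower welfare under monopoly. They also derived the prices at which providers would buy additional bandwidth. The welfare effects of unlicensed and shared bands are studied further in \cite{NZBHV,BHNSV}. In these papers providers do not trade spectrum with one another, so Coase's argument, which is part of the motivation of \cite{SHB}, is not tested.

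The outcome of trade is not obvious. Monopoly maximizes industry revenue, but a small licensee who expects consolidation will hold out for the rent it could earn afterwards. This free-rider problem is the classical reason to doubt that a monopoly can be assembled by purchase~\cite{Stigler,GrossmanHart,Mackay,KZ}. The work closest to ours is that of Gowrisankaran and Holmes~\cite{GH}, in which a dominant firm repeatedly trades capital with a competitive fringe and firms can also invest. They find that monopoly and perfect competition are both steady states, that there may be others, and that long-run concentration depends on initial concentration. Our trading game is a fixed-supply version of theirs, and neither the game nor the one-period incentive to buy is new.

In this article we determine where trade leads when the monopolist and the perfectly competitive providers of \cite{SHB} share a band. Apart from smoothness and a second-order condition at the monopoly price, we need only decreasing demand and convex latency. There are three findings.
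\begin{enumerate}
\item With perpetual licenses, holding out only delays monopoly. For every discount factor and every positive initial share $s_0$, all equilibria reach monopoly in finitely many periods. This includes mixed and history-dependent equilibria, and the path is unique for all but countably many $s_0$.
\item If trading is frequent and the delivered price is continuous in the large provider's share, the time needed lies between $6$ and $10$ times $r^{-1}\ln(1/s_0)$, to leading order as $s_0\to0$. Here $r$ is the interest rate.
\item If licenses expire at rate $\gamma$ and trading is frequent, the behavior changes at $\gamma=r/3$. Above this rate a small share vanishes with high probability in every equilibrium. With linear demand and latency, every share vanishes almost surely. Below this rate no positive share vanishes in any pure Markov equilibrium.
\end{enumerate}
To our knowledge these results are also new for the dominant-firm model.

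Several ideas in the proofs come from elsewhere. The induction for uniqueness follows the gap case of the durable-goods problem~\cite{FLT,GSW}, and the fixed-point argument for existence is in the spirit of \cite{AD}. That a large trader without commitment has a convex value function whose slope is the asset price is familiar from corporate finance~\cite{DU,DH}. Licenses that depreciate were proposed in \cite{WZ} for a different purpose, namely to balance reallocation against investment incentives.

Section~\ref{sec:model} sets out the service market and the trading game. Section~\ref{sec:results} treats perpetual licenses and Section~\ref{sec:expiry} expiring ones. In Section~\ref{sec:discuss} we return to the regulator's options, and Section~\ref{sec:conc} concludes. Proofs are in the appendices.

\section{Model}\label{sec:model}

The service market is that of \cite{SHB}. Users choose the lowest delivered price, which is an access price plus a latency. At delivered price $\lambda\in[0,p_{\max}]$ their demand is $D(\lambda)$, with $D'<0$ and $D(p_{\max})=0$. Traffic $q$ on licensed bandwidth $b$ has latency $l(q/b)$, and the total licensed bandwidth is $C>0$. There are also $W\ge0$ units of whitespace, with access price zero and latency $l_w(q/W)$. The functions $l$ and $l_w$ are convex and strictly increasing on $[0,\infty)$ and vanish at $0$. All three functions are continuous, and twice continuously differentiable in the interior of their domains. We call $(D,l,l_w,C,W)$ the \emph{market}. The \emph{linear market} has $l(x)=l_w(x)=x$ and $D(\lambda)=1-\lambda/p_{\max}$.

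The demand left to licensees is $Q(\lambda)=D(\lambda)-Wl_w^{-1}(\lambda)$. We measure holdings as shares of $C$. A provider carrying traffic $x$ per unit share earns $\lambda x-c(x)$ per unit share, where $c(x)=x\,l(x/C)$. Small providers take $\lambda$ as given. Per unit share they therefore carry $\alpha(\lambda)=(c')^{-1}(\lambda)$ and earn
\[
\Pi(\lambda)=\max_{x\ge0}\{\lambda x-c(x)\}.
\]
The perfectly competitive delivered price $\lambda_c$ is the zero of the increasing function $X=\alpha-Q$.

One large provider holds a share $s$, and small providers hold the rest. She sets her access price anticipating the response of the users and the small providers. This amounts to choosing $\lambda$ to maximize
\begin{equation}\label{eq:F}
F(s,\lambda)=s[\lambda x-c(x)],\quad x=\alpha(\lambda)-\frac{X(\lambda)}{s}\ge0 .
\end{equation}
Let $R(s)$ be the maximum. We assume that she uses the smallest maximizer, denoted $\lambda(s)$. We put $R(0)=0$ and $\lambda(0)=\lambda_c$, and write $\pi(s)=\Pi(\lambda(s))$ for the rent of the small providers. The cases $s=1$ and $s=0$ are the monopoly and the perfect competition of \cite{SHB}. Throughout we assume the second-order condition
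\begin{equation}\label{eq:soc}
F_{\lambda\lambda}(1,\lambda(1))<0 .
\end{equation}

Spectrum is traded in periods $t=0,1,\dots$ of length $\Delta$, with common discount factor $\delta=e^{-r\Delta}$, $r>0$. The large provider enters period $t$ with share $s_t$ and chooses any $y_t\in[0,1]$. She buys or sells the difference at the market price $p_t$ per unit share. The service market then operates as above with share $y_t$. At the end of the period a fraction $1-\eta$ of every license expires, where $\eta=e^{-\gamma\Delta}$, and the regulator sells this bandwidth in the next period's market. Thus $s_{t+1}=\eta y_t$, and perpetual licenses have $\eta=1$.

A history is a sequence $(s_0,y_0,\dots,y_{t-1})$, and $\E_t$ denotes expectation given it. A strategy assigns a distribution of $y_t$ to each history. A price rule gives $p_t$ as a bounded function of the history and $y_t$. Both are measurable. As a choice of units, revenues in each period are multiplied by $1-\delta$. A strategy and a price rule form an \emph{equilibrium} if two conditions hold after every history. First, for every $y_t$, small providers are indifferent about holding spectrum:
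\begin{equation}\label{eq:price}
p_t=(1-\delta)\pi(y_t)+\delta\eta\,\E_{t+1}p_{t+1}.
\end{equation}
Second, given the price rule, the strategy maximizes
\begin{equation}\label{eq:payoff}
\E_t\sum_{j\ge t}\delta^{j-t}\big[(1-\delta)R(y_j)-p_j(y_j-s_j)\big].
\end{equation}
An equilibrium is \emph{pure Markov} if $y_t=g(s_t)$ and $p_t=p(y_t)$ for some functions $g$ and $p$.

\section{Equilibria with perpetual licenses}\label{sec:results}

We begin with the service market. Write $\pi_c=\pi(0)$. Let $H(s)=s\pi(s)-R(s)$ be the amount by which the large provider earns less than small providers do on the same bandwidth.

\begin{prop}\label{prop:static}
(a) The functions $\lambda(\cdot)$ and $\pi(\cdot)$ are strictly increasing and left-continuous, and $\pi(1)-\pi(s)\le K(1-s)$ for some $K$.

(b) There is a function $G$ with $R(s)=\int_0^s(\pi+G)$ such that
\[
\frac{\pi(s)-\pi_c}{2s^2},\qquad \frac{G(s)}{s^2},\qquad \frac{H(s)}{s^3}
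\]
are bounded above and away from zero on $(0,1]$, and have a common limit $k>0$ as $s\to0$.

(c) Condition \eqref{eq:soc} is automatic if $D$ is concave and either $W=0$ or $l_w$ is a power function. If in addition $l$ is a power function, then $\lambda(\cdot)$ is continuous.
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:static}.
\end{IEEEproof}

Thus the large provider values spectrum less than the small providers on average, but more at the margin. The common limit in (b) is the reason that the constants below do not depend on the market. In the linear market, solving \eqref{eq:F} gives
\begin{equation}\label{eq:linear}
R(s)=\frac{\pi_c\,s}{1-\beta^2s^2},\qquad \pi(s)=\frac{\pi_c}{(1-\beta^2s^2)^2},
\end{equation}
where $\beta=C/(C+2W+2/p_{\max})$ and $\pi_c=\beta^2/C$.

Next we turn to trading, for now with any $\eta\in(0,1]$. Define
\begin{align*}
u(y,s)&=R(y)+\pi(y)(s-y)=\pi(y)s-H(y),\\
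N(s)&=(1-\delta)\sum_{j\ge0}\delta^jR(\eta^js).
\end{align*}
The first is the revenue of a provider who owns $s$, operates $y$ and rents the difference. The second is the payoff from never trading.

\begin{prop}\label{prop:exist}
A pure Markov equilibrium exists. In every equilibrium and after every history, the payoff \eqref{eq:payoff} equals the left side of the following inequality, which holds:
\begin{equation}\label{eq:part}
(1-\delta)\,\E_t\sum_{j\ge0}\delta^ju(y_{t+j},\eta^js_t)\ \ge\ N(s_t).
\end{equation}
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:exist}.
\end{IEEEproof}

This is the free-rider problem in exact form. The large provider pays the full future rent on everything she buys, and gains only on what she already owned. Since $u(y,0)<0$ for $y>0$, a provider with no spectrum never buys any. Any positive holding leads to the opposite extreme.

\begin{thm}\label{thm:mono}
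Let $\eta=1$, $\delta\in(0,1)$ and $s_0\in(0,1)$. In every equilibrium, with probability one, $s_t$ increases strictly until it reaches $1$, and then stays there. The number of periods $\tau$ that this takes is bounded by a constant depending only on the market, $\delta$ and $s_0$. All equilibria give the large provider the same payoff. For all but countably many $s_0$ they have the same deterministic path.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:mono}.
\end{IEEEproof}

Each purchase adds to the holding on which she gains from a higher delivered price, and this makes a further purchase profitable. In the linear market $\partial u(y,s)/\partial y$ has the sign of $4s-3y-\beta^2y^3$, so she buys the whole band at once when $s\ge(3+\beta^2)/4$.

One might expect the elapsed time $\Delta\tau$ to vanish with $\Delta$, as it does for a durable-goods monopolist~\cite{GSW}. One might also expect long impasses of the kind found in \cite{DL}. The next result bounds the elapsed time on both sides, uniformly for small $\Delta$.

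\begin{thm}\label{thm:time}
Let $\eta=1$ and let $\lambda(\cdot)$ be continuous. For each $\epsilon\in(0,1)$ there are $\Delta_0>0$ and $K$, depending only on the market, $r$ and $\epsilon$, such that for all $\Delta\le\Delta_0$ and $s_0\in(0,1)$, every equilibrium almost surely has
\[
(6-\epsilon)\ln\frac1{s_0}-K\ \le\ r\Delta\tau\ \le\ 10\ln\frac1{s_0}+K .
\]
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:time}.
\end{IEEEproof}

We have not closed the gap between the two constants.

\section{Accounting For License Expiry}\label{sec:expiry}

Now let $\eta<1$, so that keeping a share requires buying back what expires. Define
\[
\kappa=\frac{1-\delta}{1-\delta\eta}.
\]
When rents are constant, $\kappa$ is the price of a license relative to that of a perpetual one. As $\Delta\to0$ it tends to $r/(r+\gamma)$. Hence $\gamma>r/3$ implies $\kappa<3/4$ for all small $\Delta$.

A comparison of two plans suggests where the threshold lies. Consider a small share $s$, and measure payoffs in excess of its competitive value $\kappa\pi_cs$. By Propositions~\ref{prop:static} and~\ref{prop:exist}, maintaining the share yields about $(2\kappa-1)ks^3$. Letting it expire yields about $ks^3r/(r+3\gamma)$ when $\Delta$ is small. These agree at $\gamma=r/3$. The following theorem shows that beyond this point no more elaborate plan can sustain a small share, except with small probability.

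\begin{thm}\label{thm:stable}
(a) If $\kappa<3/4$, there is a constant $K$, depending on the market, $\delta$ and $\eta$, such that in every equilibrium $s_t\to0$ with probability at least $1-Ks_0^2$. In particular, $s_t\to0$ in every pure equilibrium if $s_0$ is small enough.

(b) There is $\kappa_0>0$, depending only on the market, such that if $\kappa<\kappa_0$, then $s_t\to0$ almost surely in every equilibrium and from every $s_0\in[0,1]$.

(c) In every linear market one can take $\kappa_0=3/4$.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:stable}.
\end{IEEEproof}

The constant $3/4$ cannot be raised in any market.

\begin{thm}\label{thm:persist}
Let $0<\gamma<r/3$. There are $\Delta_0>0$ and $K$ such that for $\Delta\le\Delta_0$, every pure Markov equilibrium has $s_t\ge s_0/K$ for all $s_0$ and all $t$.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:persist}.
\end{IEEEproof}

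\section{Discussion}\label{sec:discuss}

Trade can reverse the static ranking of the regulator's options. Take the linear market with $p_{\max}=1$, an incumbent holding one unit of bandwidth, and two new units to allocate, as in the numerical study of \cite{SHB}. Payments for spectrum are transfers, so total welfare per period is
\[
\int_{\lambda(s)}^{p_{\max}}D(v)\,dv+R(s)+(1-s)\pi(s).
\]
Table~\ref{tab:welfare} gives its value without trade, and its long-run values from Theorems~\ref{thm:mono} and~\ref{thm:stable}(c).

\begin{table}[htbp]
\centering
\caption{Total welfare per period; the efficient level is $0.300$}
\label{tab:welfare}
\begin{tabular}{lccc}
\hline
New spectrum & No trade & Long run, & Long run,\\
goes to & & $\eta=1$ & $\kappa<3/4$\\
\hline
Incumbent & 0.258 & 0.258 & 0.300\\
Small entrants & 0.299 & 0.258 & 0.300\\
Whitespace & 0.272 & 0.272 & 0.276\\
\hline
\end{tabular}
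\end{table}

Without trade, licensing small entrants is nearly efficient. With perpetual tradable licenses it ends exactly where a gift to the incumbent would, and whitespace is better in the long run because it cannot be bought. With fast enough expiry the conclusion of Coase's argument holds in the limit: the initial assignment of licenses is irrelevant and the fully licensed market is efficient. These are comparisons of long-run flows. By Theorem~\ref{thm:time} a small provider consolidates slowly, so a ranking by present values may differ.

At an interest rate of $6\%$ the threshold is an expiry rate of $2\%$ per year, or a mean license life of fifty years. Expiry must be real, since a license that is renewed free of charge has $\eta=1$. A steady release of new spectrum can play the same role. Suppose that licenses are perpetual, that $D$, $C$ and $W$ all grow at rate $\gamma$, and that the new licenses are sold on the market. Revenues then grow at rate $\gamma$ and existing shares are diluted at that rate. With interest rate $r_0>\gamma$, this is our game with $r=r_0-\gamma$, and the threshold becomes $\gamma=r_0/4$.

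The analysis has limits. Only one provider is strategic, and we do not know whether several large providers would absorb the small ones. Spectrum is perfectly divisible and trade is costless, which the proof of Theorem~\ref{thm:mono} uses. All licensees have the same technology and make no sunk investments, so the model leaves out two reasons to favor long and tradable licenses. For nonlinear markets, we have proved convergence up to the threshold $3/4$ only from small initial shares. Finally, Theorem~\ref{thm:persist} covers only pure Markov equilibria, and it shows that market power persists, not that it grows.

\section{Conclusions}\label{sec:conc}

We added repeated trade between one large provider and many small ones to the congestion model of spectrum markets. With perpetual licenses, any positive share grows into a monopoly in every equilibrium. With frequent trading, expiry at more than one third of the interest rate makes perfect competition locally stable, and globally so in the linear market. No lower rate suffices.

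\appendices

\section{Service market}\label{app:static}

Note that $c''>0$ on $(0,\infty)$ and $\Pi'=\alpha$. Put $\mu=\lambda-c'(x)$ and
\[
B=-\frac{\partial(sx)}{\partial\lambda}=-Q'(\lambda)+(1-s)\alpha'(\lambda)>0 .
\]
Since $\partial x/\partial s=(\alpha-x)/s$, wherever $x>0$ we have
\begin{align*}
F_\lambda&=sx-\mu B,\\
F_s&=\Pi(\lambda)+c(\alpha)-c(x)-c'(x)(\alpha-x),\\
F_{s\lambda}&=\alpha+\mu\alpha'+c''(x)(\alpha-x)B/s .
\end{align*}
For $\lambda\ge\lambda_c$ we have $x\le\alpha$ and $\mu\ge0$, so $F_{s\lambda}>0$.

If $\lambda<\lambda_c$, then $F\le s\Pi(\lambda)<s\pi_c=F(s,\lambda_c)$. Also $F_\lambda(s,\lambda_c)>0$. Every maximizer therefore has $\lambda>\lambda_c$, $\pi_c/p_{\max}\le x<\alpha$ and $F_\lambda=0$.

\emph{Part (a).} Let $\lambda,\lambda'$ be maximizers at $s<s'$, and suppose $\lambda'\le\lambda$. Then $x>0$, and hence $F_{s\lambda}>0$, on $[s,s']\times[\lambda',\lambda]$. This contradicts optimality if $\lambda'<\lambda$, and the first-order conditions if $\lambda'=\lambda$. So $\lambda(\cdot)$ and $\pi$ are strictly increasing. By the maximum theorem the left limit $\lambda(s-)$ is a maximizer at $s$. It is at most the smallest one, which proves left-continuity.

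Since $F_{s\lambda}$ is bounded near $(1,\lambda(1))$, we have $F_\lambda(1,\lambda(s))=O(1-s)$ as $s\uparrow1$. With \eqref{eq:soc} this gives $\lambda(1)-\lambda(s)=O(1-s)$, and the bound on $\pi$ follows.

\emph{Part (b).} The lower bound on $x$ keeps a maximizer feasible at nearby shares. So $R$ is locally Lipschitz on $(0,1]$, and $R'(s)=F_s(s,\lambda(s))$ almost everywhere. Also $R(0+)=0$. Thus $R=\int(\pi+G)$, and at $\lambda=\lambda(s)$,
\begin{align*}
G(s)&=c(\alpha)-c(x)-c'(x)(\alpha-x),\\
H(s)/s&=c(x)-c(\alpha)-c'(\alpha)(x-\alpha).
\end{align*}
Both $x$ and $\alpha$ stay in a compact subset of $(0,\infty)$. For $s\ge\sigma>0$ we have $\alpha-x\ge X(\lambda(\sigma))>0$. Hence the three ratios are bounded above and away from zero on $[\sigma,1]$.

Now let $s\to0$. From $X(\lambda)=s(\alpha-x)$ we get $\lambda\to\lambda_c$, so $B\to X'(\lambda_c)$. Then $\mu=sx/B\to0$, and $x\to\alpha_c:=\alpha(\lambda_c)$. Writing $X'$ and $c''$ for the values at $\lambda_c$ and $\alpha_c$, we get
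\[
\mu\sim\frac{s\alpha_c}{X'},\qquad \alpha-x\sim\frac{\mu}{c''},\qquad \lambda-\lambda_c\sim\frac{s\mu}{c''X'} .
\]
So $\pi-\pi_c\sim\mu^2/c''$, while $G$ and $H/s$ are both asymptotic to $\mu^2/(2c'')$. This proves (b) with $k=\alpha_c^2/(2c''X'^2)$.

\emph{Part (c).} Under the first hypothesis $\lambda B$ is nondecreasing in $\lambda$ when $s=1$. Under the second this holds for every $s$. For $\lambda\ge\lambda_c$ the ratio $\mu/\lambda$ is nonnegative and increasing, so $\mu B$ is nondecreasing. Hence $F_{\lambda\lambda}\le-B<0$ there. This gives \eqref{eq:soc}, and in the second case a unique and therefore continuous maximizer.

\section{Payoffs and existence}\label{app:exist}

Take $t=0$ without loss of generality. By \eqref{eq:price},
\begin{align*}
&\E_0\sum_j\delta^jp_j(y_j-s_j)\\
&\quad=\E_0\Big[\sum_j\delta^jy_j(p_j-\delta\eta p_{j+1})-p_0s_0\Big]\\
&\quad=(1-\delta)\,\E_0\sum_j\delta^j\pi(y_j)(y_j-\eta^js_0).
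\end{align*}
This is the payoff formula. Never trading yields $N(s_0)$ under any price rule, which gives \eqref{eq:part}.

\emph{Normalization.} Replace $R(s)$, $\pi$ and $p_t$ by $(R(s)-\pi_cs)/k$, $(\pi-\pi_c)/k$ and $(p_t-\kappa\pi_c)/k$, where $\kappa=1$ if $\eta=1$. This preserves \eqref{eq:price}. For every strategy it subtracts $\kappa\pi_cs_t$ from \eqref{eq:payoff} and divides the result by $k$, so equilibria are unchanged. \emph{We use this normalization in all that follows.} Thus $\pi(0)=0$, and as $s\to0$,
\begin{equation}\label{eq:cubic}
\pi\sim2s^2,\quad G\sim s^2,\quad H\sim s^3,\quad R\sim s^3 .
\end{equation}
Each of these functions is within constant factors of the indicated power on $(0,1]$. The letter $K$ denotes a positive constant that may change from line to line.

The function $u(y,s)$ is nondecreasing in $s$, and
\begin{equation}\label{eq:gain}
u(y,s)-R(s)=\int_s^y[G(v)+\pi(v)-\pi(y)]\,dv .
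\end{equation}
In particular,
\begin{equation}\label{eq:nosell}
u(y,s)<R(s)=u(s,s)\quad\text{for }y<s .
\end{equation}
For $s\ge0$ let $U(s)=\sup_{y\in[0,1]}u(y,s)$. If $u(y,s)\ge0$, then $y\le Ks$. Since $2y^2s-y^3$ is maximized at $y=4s/3$, we obtain
\begin{equation}\label{eq:U}
U(s)\le Ks^3,\qquad U(s)\sim\tfrac{32}{27}s^3\ \text{ as }s\to0 .
\end{equation}

\emph{Existence.} Let $\mathcal V$ be the set of convex nondecreasing functions on $[0,1]$ that vanish at $0$ and have Lipschitz constant at most $\kappa\pi(1)$. It is convex, and compact in the uniform norm. For $V\in\mathcal V$ let $V'$ be the left derivative, with $V'(0)=0$, and define
\begin{align*}
p(y)&=(1-\delta)\pi(y)+\delta\eta V'(\eta y),\\
L_y(s)&=(1-\delta)R(y)+\delta V(\eta y)+p(y)(s-y).
\end{align*}
The function $p$ is strictly increasing and left-continuous, with values in $[0,\kappa\pi(1)]$. Convexity of $V$ gives
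\begin{equation}\label{eq:L}
L_y(s)\le(1-\delta)u(y,s)+\delta V(\eta s),
\end{equation}
with equality at $y=s$. By \eqref{eq:nosell}, every $y<s$ is worse than $y=s$. On $[s,1]$ the map $y\mapsto L_y(s)$ is upper semicontinuous. So $\Phi V(s)=\max_yL_y(s)$ is attained. By \eqref{eq:L}, $\Phi V(0)=0$, and hence $\Phi V\in\mathcal V$.

To see that $\Phi$ is continuous, let $V_n\to V$, with associated functions $p_n$ and $L^n_y$. If $y_n\to y$ with $y_n\ge s$, then $\liminf p_n(y_n)\ge p(y)$. This gives $\limsup\Phi V_n(s)\le\Phi V(s)$. Conversely, $L^n_y(s)\to L_y(s)$ at $y=0$ and at all but countably many other $y$, and $L_y(s)$ is left-continuous in $y$. This gives $\liminf\Phi V_n(s)\ge\Phi V(s)$. Pointwise convergence in $\mathcal V$ is uniform, so Schauder's theorem yields a fixed point $V=\Phi V$.

If $y$ is a maximizer at $s$, then $L_y$ supports $V$ at $s$. Given $s>0$, take a strictly increasing sequence $v_n\to s$ and maximizers $y_n$ at $v_n$. Then $p(y_n)\uparrow V'(s)$, so $y_n$ is nondecreasing. Call its limit $g(s)$. By left-continuity, $g(s)$ is a maximizer at $s$ and
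\begin{equation}\label{eq:slope}
p(g(s))=V'(s).
\end{equation}
Put $g(0)=0$. Now \eqref{eq:slope} gives \eqref{eq:price}, and $V=\Phi V$ is the Bellman equation for \eqref{eq:payoff}. So $(g,p)$ is a pure Markov equilibrium with payoff $V$.

\section{Perpetual licenses}\label{app:mono}

Let $\eta=1$, and let $V$, $g$, $p$ and $L_y$ be as just constructed. Then $R\le V\le U$ by \eqref{eq:part}.

\emph{Step 1: $V>R$ on $(0,1)$.} Fix $s\in(0,1)$ and let $y\downarrow s$. Since $\pi(y)-\pi(s+)\to0$, \eqref{eq:gain} gives $u(y,s)\ge R(s)+a(y-s)$ for some $a>0$ and all $y$ near $s$. Convexity gives $V(y)-V'(y)(y-s)=V(s)+o(y-s)$. Hence for $y$ near $s$,
\[
V(s)\ge L_y(s)>(1-\delta)R(s)+\delta V(s).
\]

\emph{Step 2: large shares.} For any equilibrium and any history $h$ leading to period $t$, define the affine functions
\begin{align*}
A_h(v)&=(1-\delta)\,\E_t\sum_{j\ge0}\delta^ju(y_{t+j},v),\\
B_{h,y}(v)&=(1-\delta)u(y,v)+\delta A_{hy}(v),
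\end{align*}
where $hy$ is $h$ followed by $y$. If the share at $h$ is $s$, the equilibrium payoff is $A_h(s)$. By \eqref{eq:price}, the payoff from choosing $y$ and then conforming is $B_{h,y}(s)$. Say that $P(\sigma)$ holds if, in every equilibrium and at every history with share $s>\sigma$, we have $A_h\le V$ on $[0,1]$ and $A_h(s)=V(s)$.

At share $1$, \eqref{eq:part} and \eqref{eq:nosell} force the provider to stay at $1$ forever. So in every equilibrium she can buy the whole band at price $\pi(1)$ and obtain $u(1,s)$. By Proposition~\ref{prop:static},
\begin{align*}
u(1,s)-u(y,s)&\ge\int_y^1G-(\pi(1)-\pi(y))(1-s)\\
&\ge(1-y)\big(K^{-1}-K(1-s)\big).
\end{align*}
Hence there is $\sigma_0\in(0,1)$ such that $y=1$ is the unique maximizer of $u(y,s)$ for $s>\sigma_0$. Her equilibrium payoff is an average of values $u(y_{t+j},s)$, so at such shares she buys the whole band at once, and $A_h=u(1,\cdot)$. This applies also to the Markov equilibrium, where $A_h=L_{g(s)}$. Thus $P(\sigma_0)$ holds.

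\emph{Step 3: induction downward.} Assume $P(\sigma)$ with $0<\sigma<1$. We claim that $B_{h,y}\le V$ for every $h$ and every $y>\sigma$. For $v\ge y$ this follows from $u(y,v)\le R(v)\le V(v)$ and $A_{hy}\le V$. For $v\le y$, note that $A_{hy}$ supports $V$ at $y$, so its slope is at least $V'(y)$. Hence $B_{h,y}(v)\le L_y(v)\le V(v)$. Moreover, $B_{h,y}=L_y$ if $V$ is differentiable at $y\in(\sigma,1)$.

By Step 1, choose $\epsilon>0$ such that $I=(\sigma-\epsilon,\sigma+\epsilon)\subset(0,1)$ and $V(\sigma-\epsilon)>R(\sigma+\epsilon)$. For $v\in I$ and $y\le\sigma$,
\begin{equation}\label{eq:low}
u(y,v)\le u(y,\sigma+\epsilon)\le R(\sigma+\epsilon)<V(v).
\end{equation}
Split the sum defining $A_h(v)$ at the first choice that exceeds $\sigma$, if there is one. Bound the earlier terms by \eqref{eq:low} and the remainder by the claim. This shows that $A_h\le V$ on $I$ for every $h$.

Now let $h$ have share $s\in I$. By \eqref{eq:L} and \eqref{eq:low}, $g(s)>\sigma$. Let $y\uparrow g(s)$ through points where $V$ is differentiable. Then $A_h(s)\ge B_{h,y}(s)=L_y(s)\to V(s)$. So $A_h$ supports $V$ at $s$ on $I$, and by convexity on all of $[0,1]$. This proves $P(\sigma-\epsilon)$. The property $P$ also holds at the infimum of the values at which it holds. That infimum must therefore be $0$, which proves uniqueness of the payoff.

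\emph{Step 4: the path.} At share $0$, \eqref{eq:part} gives $A_h=0$, so $A_h\le V$ at every history. At a share $s\in(0,1)$, the equilibrium choice $y$ almost surely satisfies
\[
V(s)=B_{h,y}(s)\le(1-\delta)u(y,s)+\delta V(s).
\]
Thus $u(y,s)\ge V(s)>R(s)$. By \eqref{eq:nosell}, $y>s$, and then $R(y)\ge u(y,s)\ge V(s)$. So, as long as $s_t\le\sigma_0$, the bounded quantity $R(s_t)$ rises in each period by at least $\min_{[s_0,\sigma_0]}(V-R)>0$. With Step 2 this bounds $\tau$.

Finally, the inequalities $V(s)=B_{h,y}(s)\le L_y(s)\le V(s)$ are equalities. Since $y>s$, it follows that $A_{hy}$ has slope exactly $V'(y)$, and that $B_{h,y}=L_y$ supports $V$ at $s$. If $y<1$, apply this to the next choice $y'$. We get $p(y')\ge V'(y)$ almost surely, while the mean of $p(y')$ is the slope of $A_{hy}$. So $p(y')=V'(y)$, and $y'=g(y)$ by \eqref{eq:slope}. Every equilibrium path thus starts with a maximizer of $L_y(s_0)$ and then follows $g$. As $p$ is strictly increasing, that maximizer is unique if $V$ is differentiable at $s_0$. This excludes only countably many $s_0$.

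\section{A drift inequality}\label{app:drift}

The following lemma is used for Theorems~\ref{thm:time} and~\ref{thm:stable}. Let $\theta>\eta$ satisfy $\delta\theta^3<1$, and define
\begin{align*}
\kappa_\theta&=\frac{1-\delta\theta^3}{1-\delta\eta\theta^2},\\
b_j&=\frac{(1-\delta)\theta^2\delta^{j+1}(\theta^{j+1}-\eta^{j+1})}{1-\delta\eta\theta^2},\\
m(s)&=\frac1s\Big[N(s)-(1-\delta)\sum_{j\ge0}\delta^jU(\kappa_\theta\theta^js)\Big],
\end{align*}
with $m(0)=0$. Put $Z_t=\E_t\sum_{j\ge0}b_j\pi(y_{t+j})\ge0$.

\begin{lem}\label{lem:drift}
In every equilibrium,
\begin{gather}
Z_t-\theta^{-2}\E_tZ_{t+1}\ge m(s_t),\label{eq:drift}\\
Z_t\le\frac{K(1-\delta)s_t^2}{(1-\delta\eta\theta^2)(1-\delta\theta^3)},\label{eq:Z}
\end{gather}
where $K$ depends only on the market.
\end{lem}
\begin{IEEEproof}
If $s_t=0$, all later shares are zero and there is nothing to prove. Otherwise, note that $b_{-1}=0$ and
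\[
b_j-\theta^{-2}b_{j-1}=(1-\delta)\delta^j(\eta^j-\kappa_\theta\theta^j).
\]
Since $u(y,\cdot)$ is affine with slope $\pi(y)$,
\[
u(y,\eta^js)\le U(\kappa_\theta\theta^js)+s(\eta^j-\kappa_\theta\theta^j)\pi(y).
\]
Substituting this into \eqref{eq:part} gives \eqref{eq:drift}.

Similarly, $u(y,\eta^js)\le U(2\theta^js)-\theta^js\,\pi(y)$. With \eqref{eq:part}, \eqref{eq:U} and $N\ge0$, this gives
\[
\E_t\sum_j(\delta\theta)^j\pi(y_{t+j})\le\frac{Ks_t^2}{1-\delta\theta^3}.
\]
Since $b_j\le(1-\delta)(\delta\theta)^j/(1-\delta\eta\theta^2)$, \eqref{eq:Z} follows.
\end{IEEEproof}

\section{Time to monopoly}\label{app:time}

By Step 4 of Appendix~\ref{app:mono}, it suffices to consider a deterministic path that starts with a maximizer of $L_y(s_0)$ and then follows $g$. Such a path is itself the path of a pure equilibrium. Constants in this appendix do not depend on $\Delta$, $s_0$ or $t$.

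\subsection{Lower bound}

Let $\rho=r/(6-\epsilon)$ and apply Lemma~\ref{lem:drift} with $\theta=e^{\rho\Delta}$. As $(\Delta,s)\to(0,0)$,
\begin{equation}\label{eq:mlimit}
\frac{m(s)}{s^2}\to1-\frac{32}{27}\,\frac{r(r-3\rho)^2}{(r-2\rho)^3}.
\end{equation}
Indeed, $\kappa_\theta\to(r-3\rho)/(r-2\rho)$. For any fixed $J$, the asymptotic form in \eqref{eq:U} applies uniformly to the terms with $j\Delta\le J$, and the other terms contribute at most $Ke^{-(r-3\rho)J}$.

The right side of \eqref{eq:mlimit} vanishes at $\rho=r/6$ and increases strictly on $[r/6,r/3)$, so it is positive. Hence there is $\sigma\in(0,1)$ such that $m\ge0$ on $[0,\sigma]$ for all small $\Delta$.

Let $n\le\tau$ be the first time with $s_n>\sigma$. By \eqref{eq:drift}, $Z_n\le\theta^{2n}Z_0$. By \eqref{eq:Z}, $(1-\delta)Z_0\le Ks_0^2$. The path is nondecreasing, so $Z_n\ge\pi(\sigma)\sum_jb_j$. As $\Delta\to0$,
\[
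(1-\delta)\sum_jb_j\to\frac{r\rho}{(r-2\rho)(r-\rho)}>0 .
\]
Therefore $e^{2\rho\Delta n}\ge1/(Ks_0^2)$, which is the lower bound.

\subsection{Upper bound}

We show that the gain from trade $V-R$ shrinks geometrically along the path unless the spectrum price rises fast enough.

By convexity and $R\le V\le U$, for small $y$ we have
\[
V'(y)\le\frac{U(1.2y)-R(y)}{0.2y}=(5.24+o(1))y^2,
\]
uniformly in $\delta$. As $V'\le\pi(1)$, it follows that $V'(y)\le Ky^2$ on $[0,1]$.

We can choose positive $\sigma$, $\omega$ and $a_0$ with the following properties. Put $a(s)=0.995s^2$ for $s\le\sigma$ and $a(s)=a_0$ for $s>\sigma$. Then, whenever $s\le y\le\min\{1,(1+\omega)s\}$,
\begin{equation}\label{eq:a}
u(y,s)\ge R(s)+a(s)(y-s),
\end{equation}
and if also $s\le\sigma$,
\begin{equation}\label{eq:small}
\pi(y)\le2.02\,a(s),\qquad V'(y)-\pi(y)\le3.3\,a(s).
\end{equation}
For $s\le\sigma$ these follow from \eqref{eq:cubic} and \eqref{eq:gain}, with $\omega\le10^{-4}$ and $\sigma$ small. For $s>\sigma$, take $a_0=\frac12\inf_{[\sigma,1]}G$ and reduce $\omega$, using the uniform continuity of $\pi$.

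Let $w_t=V(s_t)-R(s_t)$, which is positive for $t<\tau$. For $t<\tau$ define
\begin{gather*}
h_t=s_{t+1}-s_t,\quad d_t=\min\{h_t,\omega s_t\},\quad a_t=a(s_t),\\
z_t=V'(s_{t+1})-\pi(s_{t+1}),\quad \zeta_t=z_t/a_t .
\end{gather*}
The price $p_t$ is a subgradient of $V$ at $s_t$, and $p_{t+1}=V'(s_{t+1})$. By \eqref{eq:price},
\begin{equation}\label{eq:dp}
0\le p_{t+1}-p_t=(1-\delta)z_t .
\end{equation}
Since $u(s_{t+1},s_t)>0$, we have $s_{t+1}\le Ks_t$. Hence $\zeta_t\le K$ and $h_t/d_t\le K$.

We need two estimates on $w$. The value $V(s_t)$ is a strict convex combination of $u(s_{t+1},s_t)$ and $V(s_{t+1})-p_{t+1}h_t$. The second of these is at most $V(s_t)$, so it is at most the first. This says that
\begin{equation}\label{eq:w1}
w_{t+1}\le z_th_t .
\end{equation}

For the other estimate let $\phi(x)=(V(s_t+x)-V(s_t))/x$, with left derivative $\phi'\ge0$. For $0<x\le d_t$, the inequality $V(s_t)\ge L_{s_t+x}(s_t)$ and \eqref{eq:a} give
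\[
x^2\phi'(x)\ge\delta x^2\phi'(x)\ge(1-\delta)(a_tx-w_t).
\]
Suppose $w_t<a_td_t$. We have $p_t\le\phi(w_t/a_t)$ and $p_{t+1}\ge V'(s_t+d_t)=\phi(d_t)+d_t\phi'(d_t)$. So by \eqref{eq:dp},
\[
z_t\ge\int_{w_t/a_t}^{d_t}\frac{a_tx-w_t}{x^2}\,dx+a_t-\frac{w_t}{d_t}=a_t\ln\frac{a_td_t}{w_t}.
\]
Therefore, whether or not $w_t<a_td_t$,
\begin{equation}\label{eq:w2}
w_t\ge a_td_te^{-\zeta_t}.
\end{equation}

We may assume $\tau\ge2$. Then $s_{\tau-2}\le\sigma_0$, where the threshold $\sigma_0$ of Appendix~\ref{app:mono} does not depend on $\delta$. So some $n\in\{\tau-2,\tau-1\}$ has $h_n\ge(1-\sigma_0)/2$. By \eqref{eq:w2}, $w_n\ge s_n^3/K\ge s_0^3/K$, while $w_0\le U(s_0)\le Ks_0^3$. With \eqref{eq:w1} and \eqref{eq:w2} this gives
\begin{equation}\label{eq:sum}
-K\le\ln\frac{w_n}{w_0}\le\sum_{t<n}\Big(\ln\frac{h_t}{d_t}+\ln\zeta_t+\zeta_t\Big).
\end{equation}
Write $\Lambda=\ln(1/s_0)$. We divide the terms into three classes.

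First, there are at most $\Lambda/\ln(1+\omega)$ terms with $h_t>\omega s_t$, and each is at most $K$. All other terms have $h_t=d_t$.

Second, consider the other terms with $s_t>\sigma$. Here we use $\ln\zeta+\zeta\le9\zeta-3$. By \eqref{eq:dp}, their values $\zeta_t$ sum to at most $\pi(1)/(a_0(1-\delta))$.

The remaining terms have $\zeta_t\le3.3$ by \eqref{eq:small}. On $(0,3.3]$,
\[
f(\zeta):=\frac{11\zeta}{\zeta+2}-\ln\zeta-\zeta>2.3 .
\]
To check this, note that $f'$ has the sign of $-(\zeta^3+5\zeta^2-14\zeta+4)$. The only local minimum of $f$ lies in $(0.326,0.327)$, where $f>2.33$, and $f(3.3)>2.35$. For these terms \eqref{eq:small} and \eqref{eq:dp} also give
\[
\ln\frac{p_{t+1}}{p_t}\ge\frac{(1-\delta)z_t}{z_t+\pi(s_{t+1})}\ge\frac{1-\delta}{1.01}\,\frac{\zeta_t}{\zeta_t+2}.
\]
Prices are nondecreasing and lie between $\pi(s_0)\ge s_0^2/K$ and $\pi(1)$. So the values $\zeta_t/(\zeta_t+2)$ in this class sum to at most $(2.02\Lambda+K)/(1-\delta)$.

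Substituting the three bounds into \eqref{eq:sum} yields
\[
2.3\,n\le\frac{22.22\,\Lambda+K}{1-\delta}+K\Lambda .
\]
Since $22.22/2.3<10$, $\tau\le n+2$ and $r\Delta/(1-\delta)\to1$, the upper bound holds for all small $\Delta$.

\section{Fast expiry}\label{app:stable}

Apply Lemma~\ref{lem:drift} with $\theta=1$, so that $\kappa_\theta=\kappa$ and $s\,m(s)=N(s)-U(\kappa s)$. Put $\chi=1/\kappa-1=\delta(1-\eta)/(1-\delta)$. For integers $i\ge1$ we have $1-\eta^i\le i(1-\eta)$, and so
\begin{equation}\label{eq:chi}
\frac{1-\delta}{1-\delta\eta^i}\ge\frac1{1+i\chi}.
\end{equation}
The ratio $(1+\chi)^3/(1+3\chi)$ is strictly increasing for $\chi>0$ and equals $32/27$ at $\chi=1/3$. Hence
\begin{equation}\label{eq:margin}
\kappa<\tfrac34\quad\Longrightarrow\quad\frac1{1+3\chi}>\frac{32}{27}\kappa^3 .
\end{equation}

\emph{Part (a).} Constants here may depend on $\delta$ and $\eta$. As $s\to0$,
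\[
\frac{m(s)}{s^2}\to\frac{1-\delta}{1-\delta\eta^3}-\frac{32}{27}\kappa^3>0 .
\]
So $m(s)\ge s^2/K$ on some interval $[0,\sigma]$. Let $n$ be the first time with $s_n>\sigma$. By Lemma~\ref{lem:drift}, $Z_{\min(t,n)}$ is a nonnegative supermartingale, and
\[
\E_0\sum_{t<n}m(s_t)\le Z_0\le Ks_0^2 .
\]
Thus $s_t\to0$ almost surely on $\{n=\infty\}$.

Next, $b_j\ge\kappa(1-\eta)\delta^{j+1}$ and $u(y,\eta^js)\le s\pi(y)$. So \eqref{eq:part} gives $Z_t\ge N(s_t)/(Ks_t)$ when $s_t>0$, and hence $Z_n\ge\sigma^2/K$ on $\{n<\infty\}$. Optional stopping now gives $\Pr(n<\infty)\le Ks_0^2$.

\emph{Part (b).} By \eqref{eq:chi}, $N(s)\ge\kappa s^3/K$. By \eqref{eq:U}, $U(\kappa s)\le K\kappa^3s^3$. In both bounds $K$ depends only on the market. For $\kappa<1/K$ we can therefore take $\sigma=1$ in part (a), and then $n=\infty$.

\emph{Part (c).} Again it suffices to show that $m(s)/s^2$ is bounded away from zero on $(0,1]$. By \eqref{eq:linear}, up to a common positive factor the normalized functions are
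\[
R(s)=\sum_{j\ge1}\beta^{2j}s^{2j+1},\qquad \pi(s)=\frac1{(1-\beta^2s^2)^2}-1 .
\]
For $0<v\le3/4$, the maximizer $y$ of $u(y,v)$ solves $y+\beta^2y^3/3=4v/3$, and $U'(v)=\pi(y)$. Put $b=\beta^2y^2$ and $S=4\beta v/3<1$. For $b\in[0,1]$ we have $(1+2b/3)(2-2b+b^2)\ge2-b$. Hence
\[
S^2=b\Big(1+\frac b3\Big)^2\ge\frac{b(2-b)}{2-2b+b^2}=\frac{\pi(y)}{\pi(y)+2}.
\]
So $U'(v)\le2\sum_{j\ge1}S^{2j}$. Since $4\kappa/3<1$, it follows that
\[
\frac{d}{ds}U(\kappa s)\le\frac{32}9\kappa^3\sum_{j\ge1}(\beta s)^{2j}.
\]
On the other hand, \eqref{eq:chi} gives
\[
N'(s)\ge\sum_{j\ge1}\frac{(2j+1)(\beta s)^{2j}}{1+(2j+1)\chi}\ge\frac3{1+3\chi}\sum_{j\ge1}(\beta s)^{2j}.
\]
Subtracting, applying \eqref{eq:margin} and integrating from $0$ gives $N(s)-U(\kappa s)\ge s^3/K$ on $[0,1]$.

\section{Slow expiry}\label{app:persist}

Let $(g,p)$ be any pure Markov equilibrium, with payoff $V$. Then
\[
V(s)=\max_y\{(1-\delta)R(y)+\delta V(\eta y)+p(y)(s-y)\}.
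\]
So $V$ is convex and $p(g(s))$ is a subgradient at $s$, which makes $p\circ g$ nondecreasing. By \eqref{eq:price}, $p(y)=(1-\delta)\pi(y)+\delta\eta\,p(g(\eta y))$ is strictly increasing. Hence $g$ is nondecreasing. As in \eqref{eq:L}, the subgradient inequality gives
\begin{equation}\label{eq:iter}
V(v)\le(1-\delta)u(g(v),v)+\delta V(\eta v).
\end{equation}
Also $N\le V\le U$ by \eqref{eq:part}.

Fix $\epsilon,\omega\in(0,1/2)$. Let $s$ and $\Delta$ be small, and suppose that $\eta g(v)<v$ for all $v\in[\omega s,s]$. For these $v$, \eqref{eq:nosell} gives $u(g(v),v)\le u(g(v),v/\eta)\le R(v/\eta)$. Iterate \eqref{eq:iter} until the argument falls below $\omega s$, and then use \eqref{eq:U}. We obtain
\[
V(v)\le N(v/\eta)+K\omega^3s^3\qquad\text{for }v\in[\omega s,s],
\]
with $K$ depending only on the market. As $(\Delta,s)\to(0,0)$ we have $N(s)/s^3\to r/(r+3\gamma)$. Therefore
\begin{align*}
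\frac{p(g(s))}{s^2}&\ge\frac{V(s)-V((1-\epsilon)s)}{\epsilon s^3}\\
&\ge\frac{3r(1-\epsilon)}{r+3\gamma}-\frac{K\omega^3}{\epsilon}-o(1).
\end{align*}
However, $\eta g(s)<s$ and $g$ is nondecreasing, so the path from $s$ is nonincreasing and every $y_t$ on it is at most $s/\eta$. By \eqref{eq:price},
\[
\frac{p(g(s))}{s^2}\le\frac{\kappa\,\pi(s/\eta)}{s^2}=\frac{2r}{r+\gamma}+o(1).
\]
Neither error term depends on the equilibrium.

The condition $\gamma<r/3$ is equivalent to $3r/(r+3\gamma)>2r/(r+\gamma)$. Choose $\epsilon$ small, then $\omega$, and then $\sigma$ and $\Delta_0$. The two bounds then contradict each other for all $s\in(0,\sigma]$ and $\Delta\le\Delta_0$.

So every interval $[\omega s,s]$ with $0<s\le\sigma$ contains a point $v$ with $\eta g(v)\ge v$. Since $g$ is nondecreasing, a path that starts at or above $v$ never falls below it. Taking $s=\sigma s_0$ gives $s_t\ge\omega\sigma s_0$ for all $t$.

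\end{document}
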